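\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Tug-of-War Limit of Policy Gradient\\ under Hadamard Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact policy gradient under the Hadamard parameterization is studied at arbitrary constant step sizes. We show that large steps change the problem being solved. In every discounted MDP, a limit of the policies solves the Bellman equation of a game in which an adversary may buy a fair coin toss for control of the action, at a price inversely proportional to the step size. In acyclic MDPs, the natural gradient version converges globally to the value of this game. For the original algorithm we obtain an exact stability criterion, and deduce both convergence and non-convergence results. Finally, we prove that the loss of optimality is caused by the spherical constraint: without it, the policies converge linearly to an optimal policy in every discounted MDP. For a given initialization, the statements about limits and global convergence exclude only countably many step sizes.
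\end{abstract}

\section{Introduction}
Reinforcement learning is commonly formulated through a Markov decision process (MDP). We consider a finite state space $\calS$, finite action sets $\calA_s$, a transition kernel $P$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\mu$ with $\tilde\mu:=\min_s\mu(s)>0$. The values of a policy $\pi$ are
\[
V^\pi(s)=\E\Big\{\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\pi\Big\},\qquad Q^\pi(s,a)=r(s,a)+\gamma P_{s,a}V^\pi,
\]
where $P_{s,a}V=\sum_{s'}P(s'|s,a)V(s')$, and its advantage function is $A^\pi=Q^\pi-V^\pi$. Policy gradient (PG) methods maximize $V^\pi(\mu)=\sum_s\mu(s)V^\pi(s)$ over a parameterized family. The Hadamard parameterization \cite{LMY} sets $\pi(a|s)=\theta_{s,a}^2$, with each $\theta_s$ on a unit sphere. Hadamard PG is Riemannian gradient ascent on the product of these spheres.

\subsection{Motivation}
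Liu, Chen and Wei \cite{LCW} established linear convergence of Hadamard PG for step sizes $\eta<(1-\gamma)^2/2$. They proposed larger step sizes and a natural policy gradient (NPG) version as further directions.

Their algorithm multiplies $\pi(a|s)$ by $(1+cA^\pi(s,a))^2$ and renormalizes, where $c$ is proportional to $\eta$. This multiplier is not monotone in the advantage, so a sufficiently bad action is reinforced like a good one. Convergence to the optimum must therefore fail for large $\eta$, although the iterates remain in a compact set. This suggests a question: \emph{what does Hadamard PG learn when its step size is too large?}

\subsection{Main contributions and related work}
The answer is given by the equation
\begin{equation}\label{eq:bellman}
V(s)=\min\Big\{\max_aQ(s,a),\ \ h_s+\tfrac12\max_aQ(s,a)+\tfrac12\min_aQ(s,a)\Big\},\qquad Q=r+\gamma PV,
\end{equation}
where $h_s$ is the reciprocal of the coefficient $c$ at $s$. It describes a zero-sum game. At each state an adversary may pay the agent $h_s$, in which case a fair coin decides who chooses the action. For $h=0$ this is a discounted random-turn game, or tug-of-war \cite{LLPSU,PSSW}. Our contributions are as follows; see also Table~\ref{tab}.
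\begin{itemize}
\item In every MDP, the limits of Hadamard PG and NPG solve \eqref{eq:bellman} (Theorem~\ref{thm:limit}).
\item Convergence to such a limit is global for NPG in acyclic MDPs, and for PG on an open set of MDPs. Neither result has an upper bound on $\eta$ (Theorem~\ref{thm:global}).
\item In every MDP, the linear stability of a nondegenerate limit of PG is decided by a two-sided bound on the Hessian of the value (Theorem~\ref{thm:stable}). The optimal policy passes its stability to a solution of the game at an explicit step size. For very large steps, stability is decided by the sign of the Hessian (Theorem~\ref{thm:ends}).
\item Without the spherical constraint, PG converges linearly to an optimal policy for all but countably many constant step sizes (Theorem~\ref{thm:free}).
\end{itemize}

\begin{table}[ht!]
\centering\small
\caption{Convergence results under the Hadamard parameterization. ``Any'' allows countably many exceptions.}\label{tab}
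\vspace{0.1cm}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
\hline
&Algorithm&MDP&Step size&Limit\\\hline
\cite{LCW}&PG&discounted&$\eta<(1-\gamma)^2/2$&optimal, linear rate\\
Theorem~\ref{thm:limit}&PG, NPG&discounted&any&solves \eqref{eq:bellman} if it exists\\
Theorem~\ref{thm:global}&NPG&acyclic&any&exists in value, solves \eqref{eq:bellman}\\
Theorem~\ref{thm:free}&unconstrained PG&discounted&any&optimal, linear rate\\\hline
\end{tabular}
\end{table}

\paragraph{Convergence of PG with large step sizes.}
Projected PG \cite{LLLWZ}, softmax PG and NPG \cite{LLW}, and policy mirror descent \cite{LW} reach the optimal value for every constant step size. The analyses of the Hadamard rule that we know of \cite{Mei,LCW,phi} concern step sizes at which the values improve monotonically. In particular, \cite{phi} obtains policy convergence and exact asymptotic rates in that regime. Arora, Li and Lyu \cite{ALL} showed that the growth of the norms of scale-invariant parameters makes gradient descent approach stationarity at any step size. Their mechanism is the first step in the proof of Theorem~\ref{thm:free}. The further difficulty there is to exclude slow convergence at the stability boundary.

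\paragraph{Dynamics beyond the stability threshold.}
With one state and $\gamma=0$, Hadamard PG is gradient ascent on a Rayleigh quotient. The closest earlier work is \cite{extremal}, which shows that this iteration recovers both extremal eigenspaces when its step size exceeds the stability threshold. In policy terms, only the best and the worst actions survive. We claim no novelty for this single-state fact. The formal case $\eta=\infty$ is Akaike's map \cite{Akaike}, and Lemma~\ref{lem:J} is modeled on his monotonicity of the variance. Related two-cycles occur at the edge of stability \cite{CB}. Our subject is the interaction between states, which produces the game and can also destroy convergence. Policies that hand control to an adversary with a prescribed probability appear in action-robust reinforcement learning \cite{TEM}. Here the algorithm itself produces the adversary and the probabilities.

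\subsection{More Notations and Organization}
Let $w^\pi(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s\,|\,s_0\sim\mu,\pi)$. This is the visitation probability $d^\pi_\mu(s)$ divided by $1-\gamma$, and $\tilde\mu\le w^\pi(s)\le1/(1-\gamma)$. Superscripts $k$ and $*$ refer to the $k$-th iterate and to an optimal policy. A \emph{decision state} has at least two actions, and we assume that one exists. An MDP is \emph{acyclic} if its states can be ordered so that every transition leads to a later state, except at the last state, which is absorbing and has one action. Finite-horizon problems have this form. \emph{Linear} convergence means an error $O(\lambda^k)$ for some $\lambda<1$. A policy is \emph{attracting} if all runs started near it converge to it linearly.

Section~\ref{sec:main} contains the results and three examples. The theorems are proved in Section~\ref{sec:proofs} and the lemmas in Section~\ref{sec:lemmas}. Section~\ref{sec:disc} describes what remains open.

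\section{Main results}\label{sec:main}
\subsection{Algorithms}
In the policy domain, the algorithm of \cite{LCW} is
\begin{equation}\label{eq:update}
\pi^{k+1}(a|s)=\pi^k(a|s)\,\frac{(1+c_s^kA^k(s,a))^2}{1+(c_s^k\sigma_s^k)^2},\qquad(\sigma_s^k)^2=\sum_a\pi^k(a|s)A^k(s,a)^2,
\end{equation}
with $c^k_s=c_s(\pi^k)$ and $c_s(\pi)=2\eta w^\pi(s)$. On the tangent space of the sphere at $s$, the Fisher matrix is $4d_\mu^\pi(s)$ times the identity. Absorbing a constant into $\eta$, we therefore define \emph{Hadamard NPG} by \eqref{eq:update} with $c_s(\pi)=2\eta$.

An action is lost forever if its multiplier is exactly zero. We call a run \emph{regular} if $\pi^k(a|s)>0$ for all $k,s,a$. For every positive initial policy, all but countably many step sizes give a regular run (Lemma~\ref{lem:regular}).

\subsection{Theoretical results}
For $h\in[0,\infty)^{\calS}$, let $T_hV$ be the right-hand side of \eqref{eq:bellman}. The operator $T_h$ is monotone and is a $\gamma$-contraction in the maximum norm. Denote its fixed point by $W_h$, and put $Q_h=r+\gamma PW_h$. The inequalities $T_0V\le T_hV\le T_0V+\|h\|_\infty$, and substitution of $V^*$ into \eqref{eq:bellman}, give
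\begin{equation}\label{eq:W}
W_0\le W_h\le W_0+\frac{\|h\|_\infty}{1-\gamma},\qquad\quad W_h=V^*\iff|A^*(s,a)|\le2h_s\ \text{ for all }s,a.
\end{equation}

For a vector $x$ indexed by actions, let $D(x)=\max x-\min x$, and define a set $M(x)$ of distributions as follows. If $D(x)\le2$, it consists of those supported on $\arg\max x$. If $D(x)>2$, it consists of those with mass
\[
\beta=\frac12-\frac1{D(x)}
\]
on $\arg\min x$ and mass $1-\beta$ on $\arg\max x$. In both cases
\begin{equation}\label{eq:mean}
\langle p,x\rangle=\min\{\max x,\ 1+\tfrac12\max x+\tfrac12\min x\}\qquad\text{for }p\in M(x).
\end{equation}
Put $x_s(\pi)=c_s(\pi)Q^\pi(s,\cdot)$. We call $\pi$ an \emph{equilibrium} if $\pi(\cdot|s)\in M(x_s(\pi))$ for every $s$. By \eqref{eq:mean}, an equilibrium satisfies
\begin{equation}\label{eq:eqvalue}
V^\pi=W_h\qquad\text{with }h_s=1/c_s(\pi).
\end{equation}

\begin{theorem}[Limits]\label{thm:limit}
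Consider a regular run of Hadamard PG or NPG, in any MDP and with any $\eta>0$. If the policies converge, their limit is an equilibrium. If only the values are assumed to converge, their limit $V$ satisfies
\[
W_{\underline h}\le V\le W_{\overline h},\qquad\underline h_s=\liminf_k1/c_s^k,\quad\overline h_s=\limsup_k1/c_s^k.
\]
In particular, $V=W_{1/(2\eta)}$ for NPG, and $0\le V-W_0\le\frac1{2\eta\tilde\mu(1-\gamma)}$ for PG.
\end{theorem}

\begin{theorem}[Global Convergence]\label{thm:global}
\leavevmode
\begin{enumerate}
\item[(a)] Let the MDP be acyclic, let $\eta>0$, and put $h=1/(2\eta)$. Every regular run of Hadamard NPG satisfies $V^k\to W_h$. The limit is $V^*$ if and only if $\eta\max_{s,a}|A^*(s,a)|\le1$. If $\eta D(Q_h(s,\cdot))\ne1$ for all $s$, then the policies converge linearly.
\item[(b)] Let $P_0$ be a kernel that does not depend on the action, with visitation weights $w_0$, and let $\eta_0>0$. At each decision state, suppose that $r(s,\cdot)$ has a unique maximizer and a unique minimizer, and that $\eta_0w_0(s)D(r(s,\cdot))\ne1$. Then for each $(P,\eta)$ in a neighborhood of $(P_0,\eta_0)$, all regular runs of Hadamard PG converge linearly to the same equilibrium.
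\end{enumerate}
\end{theorem}

We next turn to stability in general MDPs. At an equilibrium $\pi$, write $D_s=D(x_s(\pi))$ and $O=\{s:D_s>2\}$. We call $\pi$ \emph{nondegenerate} if every state has $D_s\ne2$ and a unique best action $a_s^+$, and every state in $O$ has a unique worst action $a_s^-$. Here actions are ranked by $Q^\pi$. For $\beta\in[0,1]^O$, let $\pi_\beta$ play $a_s^-$ with probability $\beta_s$ at $s\in O$, and play $a_s^+$ otherwise. Put $v(\beta)=V^{\pi_\beta}(\mu)$. The equilibrium itself corresponds to $\beta_s=\frac12-1/D_s$.

\begin{theorem}[Stability]\label{thm:stable}
At a nondegenerate equilibrium of Hadamard PG, the Jacobian of the policy update has real eigenvalues. They all lie in $(-1,1)$ if and only if
\begin{equation}\label{eq:criterion}
-\diag\Big(\frac1{(\frac12-\beta_s)^2}\Big)_{s\in O}\ \prec\ 2\eta\,\nabla^2v(\beta)\ \prec\ \diag\Big(\frac1{\beta_s(1-\beta_s)}\Big)_{s\in O},
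\end{equation}
and then the equilibrium is attracting. If the right inequality fails even with $\preceq$, some eigenvalue is below $-1$.
\end{theorem}

\begin{remark}
The equilibrium is a critical point of $v(\beta)-\frac1{2\eta}\sum_{s\in O}\log(1-2\beta_s)$, and the left inequality says that the Hessian of this function is positive definite. Thus, at a linearly stable equilibrium, gradient ascent has locally \emph{minimized} the value plus a logarithmic barrier over the probabilities of the worst actions.
\end{remark}

\begin{theorem}[Loss of Optimality and Very Large Steps]\label{thm:ends}
Consider Hadamard PG.
\begin{enumerate}
\item[(a)] Suppose that the optimal policy $\pi^*$ is unique and that
\[
1/\eta_*:=\max_{s,a}w^*(s)|A^*(s,a)|
\]
is attained at a single pair $(\hat s,\hat a)$. For $\eta<\eta_*$, the policy $\pi^*$ is attracting. For $\eta>\eta_*$, no regular run has $V^k\to V^*$. For $\eta$ slightly above $\eta_*$, there is an attracting equilibrium that differs from $\pi^*$ only by playing $\hat a$ at $\hat s$ with probability $\Theta(\eta-\eta_*)$.
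\item[(b)] Suppose that $Q_0(s,\cdot)$ has a unique maximizer and a unique minimizer at every decision state. Define $v$ from these actions, with $O$ the set of decision states, and let $H=\nabla^2v(\frac12,\dots,\frac12)$. For all sufficiently large $\eta$ there is exactly one equilibrium. If $H\prec0$, it is attracting. If $H$ has a positive eigenvalue, then $V^k$ fails to converge for Lebesgue almost every initial policy.
\end{enumerate}
\end{theorem}

\begin{remark}
In an acyclic MDP, $v$ is affine in each coordinate, so $H$ has trace zero. In the setting of (b), Hadamard PG therefore almost never converges at large step sizes unless $H=0$. On the same MDP, every regular run of Hadamard NPG converges in value.
\end{remark}

\subsection{Algorithm without spherical constraint}
As shown in \cite{LCW}, Hadamard PG is equivalent to gradient ascent for $\pi(a|s)=\theta_{s,a}^2/\|\theta_s\|_2^2$ with the state-dependent step sizes $\eta\|\theta_s^k\|_2^2$ of \cite{Mei}. Using the constant step size $\eta$ instead gives ordinary gradient ascent:
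\begin{equation}\label{eq:free}
\theta^{k+1}_{s,a}=\theta^k_{s,a}\big(1+c_s^kA^k(s,a)\big),\qquad c_s^k=\frac{2\eta w^k(s)}{\|\theta_s^k\|_2^2}.
\end{equation}
The policies still obey \eqref{eq:update}, and the values need not be monotone. Nevertheless, optimality is restored.

\begin{theorem}[Linear Convergence]\label{thm:free}
In every MDP and for every $\eta>0$, the policies of a regular run of \eqref{eq:free} converge linearly to an optimal policy. The optimal policy need not be unique.
\end{theorem}

\subsection{Examples}
Below, \emph{stopping} means moving to an absorbing state with reward zero. In the first two examples $\gamma=1/2$. At state $1$ one can stop with reward $z$, or move to state $2$ with reward $0$. At state $2$ both actions stop, with rewards $1$ and $0$.

\paragraph{Rounding the limit does not recover the optimal policy.}
For $z=2/5$ it is optimal to move. For NPG with $\eta>5/3$, the limiting value of moving is $\frac12(\frac12+\frac1{2\eta})<z$. The most probable action of the limit at state $1$ is therefore to stop.

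\paragraph{The threshold $\eta_*$ is only local for PG.}
Let $z=2/3$, $\mu(1)=3/4$ and $\mu(2)=1/8$. The optimal policy is attracting for $\eta<8$. Up to a constant, $v(\beta)=-(\beta_1+\beta_2+3\beta_1\beta_2)/8$. At $\eta=256/33<8$, the point $\beta_1=\beta_2=1/8$ is a second equilibrium. The eigenvalues of $2\eta\nabla^2v$ are $\pm64/11$, and the bounds in \eqref{eq:criterion} are $-64/9$ and $64/7$. Hence this equilibrium is attracting too.

\paragraph{Acyclicity cannot be dropped for NPG.}
Let $\gamma>0$ and take one decision state, where one can stay with reward $1$ or stop with reward $0$. If $\beta$ is the probability of stopping, then $D=2\eta/(1-\gamma+\gamma\beta)\ge2\eta$. For $\eta\ge3/\gamma$, formula \eqref{eq:jac} below shows that the derivative of the update at the equilibrium is
\[
1-2\Big(1-\frac4{D^2}\Big)\Big(1+\frac\gamma{2\eta}\Big)<-1.
\]
A regular run can thus converge only by landing on the equilibrium. The update is a nonconstant rational function of $\beta$, so only countably many initial policies do so.

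\section{Proofs}\label{sec:proofs}
The proofs rest on five lemmas. The first is standard, and the others are proved in Section~\ref{sec:lemmas}. Define
\[
F(p,x)_a=p_a\frac{(1+x_a-\langle p,x\rangle)^2}{1+\Var_p(x)},\qquad J(p)=\langle p,x\rangle+\tfrac12\Var_p(x).
\]
Then \eqref{eq:update} reads $\pi^{k+1}(\cdot|s)=F(\pi^k(\cdot|s),c_s^kQ^k(s,\cdot))$. Adding a constant to $x$ does not change $F$.

\begin{lemma}[Performance difference lemma \cite{KL}]\label{lem:pdl}
For any reward function, any initial distribution $\mu$ and any policies $\pi,\pi'$, one has $V^{\pi'}(\mu)-V^\pi(\mu)=\sum_sw^{\pi'}(s)\sum_a\pi'(a|s)A^\pi(s,a)$.
\end{lemma}

\begin{lemma}\label{lem:regular}
Fix the MDP and an initialization with nonzero entries. For each of the three algorithms, the run is regular for all but countably many $\eta>0$.
\end{lemma}

\begin{lemma}\label{lem:J}
One has $J(F(p,x))\ge J(p)$, with equality if and only if $F(p,x)=p$.
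\end{lemma}

\begin{lemma}\label{lem:jac}
Let each $x_s(\pi)$ be a smooth function of the policy, and consider the update $\pi(\cdot|s)\mapsto F(\pi(\cdot|s),x_s(\pi))$. At a nondegenerate equilibrium, the spectrum of its Jacobian consists of numbers in $[0,1)$ and the eigenvalues of the linear map
\begin{equation}\label{eq:jac}
d\beta_s\ \mapsto\ d\beta_s-8\beta_s(1-\beta_s)\big(d\beta_s-D_s^{-2}\,dD_s\big),\qquad s\in O,
\end{equation}
where $D_s(\beta)=x_s(\pi_\beta)_{a_s^+}-x_s(\pi_\beta)_{a_s^-}$.
\end{lemma}

\begin{lemma}[Perturbed action values]\label{lem:track}
Let $p^{k+1}=F(p^k,x^k)$, where every $p^k$ has positive entries.
\begin{enumerate}
\item[(i)] For every $x$ and $\varepsilon>0$ there is $\delta=\delta(x,\varepsilon)>0$ such that $\limsup_k\|x^k-x\|<\delta$ implies $\limsup_k\dist(p^k,M(x))\le\varepsilon$.
\item[(ii)] If $x^k\to x$ linearly and $D(x)\ne2$, then $p^k$ converges linearly.
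\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:limit}}
If $\pi^k\to\pi$, then $x_s(\pi^k)\to x_s(\pi)$, and Lemma~\ref{lem:track}(i) shows that $\pi$ is an equilibrium.

Now suppose that $V^k\to V$, so that $A^k\to A:=r+\gamma PV-V$. Fix a state and omit it from the notation. Put $A_+=\max_aA(a)$, $A_-=\min_aA(a)$ and $m=(A_++A_-)/2$. Since $\sum_a\pi^k(a)A^k(a)=0$,
\begin{equation}\label{eq:zero}
\sum_a\pi^k(a)A(a)\to0,\qquad\text{and hence}\quad A_-\le0\le A_+.
\end{equation}
The multiplier of action $a$ is proportional to $(h^k+A^k(a))^2$, where $h^k=1/c^k$ is bounded.

Suppose that $\overline h+m<0$. If $A(a)>A_-$, then
\[
(h^k+A_-)^2-(h^k+A(a))^2=-(A(a)-A_-)(2h^k+A_-+A(a))
\]
has a positive lower limit. By regularity, the ratio of $\pi^k(a)$ to the probability of a worst action then tends to zero. So all the mass moves to the worst actions, and \eqref{eq:zero} gives $A_-=0$. This implies $m\ge0$, a contradiction. Hence $\min\{A_+,\overline h+m\}\ge0$.

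Suppose next that $\underline h+m>0$. If $A(a)<A_+$, then
\[
(h^k+A_+)^2-(h^k+A(a))^2=(A_+-A(a))(2h^k+A_++A(a))
\]
has a positive lower limit. All the mass moves to the best actions, and \eqref{eq:zero} gives $A_+=0$. Hence $\min\{A_+,\underline h+m\}\le0$ in every case.

We have shown that $T_{\underline h}V\le V\le T_{\overline h}V$. Iterating these monotone contractions yields $W_{\underline h}\le V\le W_{\overline h}$. The statement about PG follows from \eqref{eq:W} and $c_s^k\ge2\eta\tilde\mu$.\qed

\subsection{Proof of Theorem \ref{thm:global}}
(a) We use backward induction over the states. The last state has value $W_h$ under every policy. If $V^k\to W_h$ at all states after $s$, then $x^k=2\eta Q^k(s,\cdot)$ tends to $x=2\eta Q_h(s,\cdot)$. Lemma~\ref{lem:track}(i) gives $\dist(\pi^k(\cdot|s),M(x))\to0$. By \eqref{eq:mean}, $V^k(s)\to T_hW_h(s)=W_h(s)$. Under the additional hypothesis $D(x)\ne2$ at every state, so the same induction with Lemma~\ref{lem:track}(ii) gives linear convergence. The optimality criterion is \eqref{eq:W}.

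(b) For $(P_0,\eta_0)$ and every policy, $x_s(\pi)$ equals $y_s:=2\eta_0w_0(s)r(s,\cdot)$ up to an additive constant. There is thus a unique equilibrium $\pi^\circ$, and it is nondegenerate. In \eqref{eq:jac} we have $dD_s=0$ and $1-8\beta_s(1-\beta_s)\in(-1,1)$, so the Jacobian at $\pi^\circ$ has spectral radius below one. Choose a norm and a closed ball $\mathcal N$ of policies around $\pi^\circ$ on which the Jacobian has norm below one.

For $(P,\eta)$ near $(P_0,\eta_0)$, the update is $C^1$-close to the unperturbed one. It is therefore a contraction of $\mathcal N$ into itself. Moreover, up to an additive constant, $x_s(\pi)$ is as close to $y_s$ as we wish, uniformly over all policies. By Lemma~\ref{lem:track}(i), every regular run enters $\mathcal N$, and then converges linearly to the fixed point in $\mathcal N$. This point is an equilibrium by Theorem~\ref{thm:limit}.\qed

\subsection{Proof of Theorem \ref{thm:stable}}
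Lemma~\ref{lem:pdl} gives $\partial_sv=-w^{\pi_\beta}(s)\big(Q^{\pi_\beta}(s,a_s^+)-Q^{\pi_\beta}(s,a_s^-)\big)$. For Hadamard PG this means
\begin{equation}\label{eq:grad}
D_s(\beta)=-2\eta\,\partial_sv(\beta).
\end{equation}
Write $D=\diag(D_s)$ and $B=\diag(\beta_s(1-\beta_s))$. The matrix of \eqref{eq:jac} is
\[
I-\Lambda S,\qquad\Lambda=8BD^{-2},\quad S=D^2+2\eta\nabla^2v.
\]
It is similar to the symmetric matrix $I-\Lambda^{1/2}S\Lambda^{1/2}$, so its eigenvalues are real. They lie in $(-1,1)$ exactly when $0\prec S\prec2\Lambda^{-1}$, and one of them is below $-1$ exactly when $S\not\preceq2\Lambda^{-1}$. At the equilibrium, $D_s^{-1}=\frac12-\beta_s$ and $I-4B=4D^{-2}$. Hence $2\Lambda^{-1}-D^2=B^{-1}$, which gives \eqref{eq:criterion}. A smooth map whose Jacobian at a fixed point has spectral radius below one is a local contraction in a suitable norm.\qed

\subsection{Proof of Theorem \ref{thm:ends}}
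(a) For $\eta<\eta_*$, the policy $\pi^*$ is a nondegenerate equilibrium with $O=\emptyset$, so it is attracting. For $\eta>\eta_*$ it is not an equilibrium. By uniqueness, $V^k\to V^*$ would force $\pi^k\to\pi^*$, which Theorem~\ref{thm:limit} excludes.

Let $\pi_\beta$ deviate from $\pi^*$ by playing $\hat a$ at $\hat s$ with probability $\beta$. Let $q^*$ and $\hat q$ be the expectations of $\gamma^\tau$, where $\tau\in[1,\infty]$ is the return time to $\hat s$ after the optimal action and after $\hat a$, respectively. Summing over successive visits shows that $w^{\pi_\beta}(\hat s)$ is proportional to $1/(1-(1-\beta)q^*-\beta\hat q)$. Lemma~\ref{lem:pdl} then gives
\[
v(\beta)=v(0)-\frac{\beta}{\eta_*(1+\kappa\beta)},\qquad1+\kappa=\frac{1-\hat q}{1-q^*}>0.
\]
By \eqref{eq:grad}, the condition $\beta=\frac12-1/D_{\hat s}$ becomes $(1-2\beta)/(1+\kappa\beta)^2=\eta_*/\eta$. The left side has derivative $-2(1+\kappa)<0$ at zero. As $\eta\downarrow\eta_*$, there is thus a solution
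\[
\beta\sim\frac{\eta/\eta_*-1}{2(1+\kappa)}>0.
\]
By continuity and the uniqueness of $(\hat s,\hat a)$, it is a nondegenerate equilibrium with $O=\{\hat s\}$. The three members of \eqref{eq:criterion} tend to $-4$, $4\kappa$ and $+\infty$. Since $\kappa>-1$, the equilibrium is attracting.

(b) By \eqref{eq:W} and \eqref{eq:eqvalue}, every equilibrium has $Q^\pi=Q_0+O(1/\eta)$. For large $\eta$, it is therefore nondegenerate and has the same best and worst actions as $Q_0$, with $D_s=\Theta(\eta)$ at every decision state. Near $\beta=(\frac12,\dots,\frac12)$, the equilibrium condition is
\[
\beta_s=\frac12+\frac1{2\eta\,\partial_sv(\beta)},\qquad s\in O.
\]
At $\beta=(\frac12,\dots,\frac12)$ the policy has value $W_0$, so $\partial_sv<0$ there. The implicit function theorem in the parameter $1/\eta$ gives exactly one equilibrium $\pi_\eta$.

The left inequality in \eqref{eq:criterion} holds for large $\eta$ because $D_s^2=\Theta(\eta^2)$. The matrix on the right tends to $4I$, and $\nabla^2v(\beta)\to H$. So $\pi_\eta$ is attracting if $H\prec0$. If $H$ has a positive eigenvalue, then the Jacobian $L$ of the update $\Phi$ at $\pi_\eta$ has an eigenvalue below $-1$. We treat this case in three steps.

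\emph{A regular run with convergent values converges to $\pi_\eta$.} By Theorem~\ref{thm:limit}, for large $k$,
\[
1/c_s^k+A^k(s,a)=Q_0(s,a)-\tfrac12\max Q_0(s,\cdot)-\tfrac12\min Q_0(s,\cdot)+O(1/\eta).
\]
Every action other than $a_s^\pm$ therefore decays geometrically relative to $a_s^+$. The two remaining probabilities converge by \eqref{eq:zero}, and the limit is an equilibrium.

\emph{Preimages of null sets are null.} At a deterministic policy $\pi$, use the probabilities of the unplayed actions as coordinates. The Jacobian of $\Phi$ is then diagonal, with entries $(1+2\eta w^\pi(s)A^\pi(s,a))^2$, which are nonzero for large $\eta$. Since $\Phi$ is rational, it is a local diffeomorphism outside a null set, and the claim follows. In particular, almost every run is regular.

\emph{The points whose orbits stay near $\pi_\eta$ form a null set.} This is the usual saddle-avoidance argument \cite{LSJR}, which we give without assuming that $L$ is invertible. Split the space into the invariant subspaces $E_u$ and $E_c$ of $L$ for eigenvalues of modulus $>1$ and $\le1$. Choose norms and constants $\alpha>\alpha'>1$ with $\|Ly\|\ge\alpha\|y\|$ on $E_u$ and $\|Ly\|\le\alpha'\|y\|$ on $E_c$, and use the maximum of the two norms. On a small closed ball $\mathcal N$ around $\pi_\eta$, the map $\Phi-L$ is $\epsilon$-Lipschitz with $2\epsilon<\alpha-\alpha'$. If the difference $y$ of two points of $\mathcal N$ has $\|y_u\|\ge\|y_c\|$, then the difference $y'$ of their images satisfies
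\[
\|y'_u\|\ge(\alpha-\epsilon)\|y_u\|\ge\|y'_c\|.
\]
Hence the closed set of points whose orbits remain in $\mathcal N$ meets each translate of $E_u$ at most once. It is null by Fubini's theorem.

Every run converging to $\pi_\eta$ starts in an iterated preimage of this set, which proves (b).\qed

\subsection{Proof of Theorem \ref{thm:free}}
We first bound the parameter norms, following the idea of \cite{ALL}, and deduce convergence. We then show that the limiting step sizes lie strictly inside the stable range. We may assume that some action is non-optimal, since otherwise the run is constant. Let $\Delta$ be the smallest nonzero value of $|A^*(s,a)|$.

\paragraph{Step 1: bounded norms.}
The squared norm $R_s^k=\|\theta_s^k\|_2^2$ satisfies $R_s^{k+1}=R_s^k(1+(c_s^k\sigma_s^k)^2)$, so $c^k_s$ is bounded above. By \eqref{eq:update},
\[
I_s^k:=\sum_a\pi^{k+1}(a|s)A^k(s,a)=\frac{2c_s^k(\sigma_s^k)^2+(c_s^k)^2\sum_a\pi^k(a|s)A^k(s,a)^3}{1+(c_s^k\sigma_s^k)^2}.
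\]
Since $|A^k|\le1/(1-\gamma)$, we have $|I_s^k|=O((\sigma_s^k)^2)$. If $R_s^k$ is bounded, then $c_s^k$ is bounded away from zero and $\sum_k(\sigma_s^k)^2<\infty$. If $R_s^k$ is unbounded, then $c_s^k\to0$ and eventually $I_s^k\ge c_s^k(\sigma_s^k)^2$.

The increments $V^{k+1}(\mu)-V^k(\mu)=\sum_sw^{k+1}(s)I_s^k$ have bounded partial sums. It follows that $\sum_kc_s^k(\sigma_s^k)^2<\infty$ at every state of the second kind. This makes $R_s^k$ bounded, a contradiction. Thus all norms are bounded, and $\sum_k(\sigma_s^k)^2<\infty$ for every $s$.

\paragraph{Step 2: convergence.}
By Lemma~\ref{lem:pdl}, $\|V^{k+1}-V^k\|_\infty\le\max_s|I_s^k|/(1-\gamma)$, which is summable. So $V^k$ and $A^k$ converge. A positive limit of $A^k(s,a)$ would make the nonzero entry $\theta^k_{s,a}$ unbounded. Hence all limiting advantages are nonpositive, and $V^k\to V^*$.

Put $\ell_s^k=\sum_a\pi^k(a|s)|A^*(s,a)|$. Writing $P^\pi$ for the transition matrix of $\pi$, we have
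\begin{equation}\label{eq:ell}
V^*-V^k=(I-\gamma P^{\pi^k})^{-1}\ell^k,\qquad(\sigma_s^k)^2\ge\tfrac\Delta4\,\ell_s^k\quad\text{for large }k.
\end{equation}
Therefore $e_k=\|\ell^k\|_1$ is summable. Let $L^k=\sum_{j\ge k}\ell^j$ and $E_k=\|L^k\|_1$. For optimal $a$ we have $A^k(s,a)=O(e_k)$, so $\theta_{s,a}^k$ has a nonzero limit and is within $O(E_k)$ of it. For non-optimal $a$ we have $(\theta^k_{s,a})^2=O(e_k)$. Consequently $\pi^k,w^k,R^k,c^k$ are within $O(E_k)$ of limits $\pi,w,R,c$, and $\pi$ is optimal.

Since the non-optimal entries are nonzero and tend to zero, $c_s|A^*(s,a)|\le2$ for all $s,a$. If all these inequalities are strict, then $e_k$ and $E_k$ decay geometrically, as required.

\paragraph{Step 3: equality is impossible.}
Suppose that $\mathcal C=\{(s,a):c_s|A^*(s,a)|=2\}$ is nonempty. The ratio $(\theta_{s,a}^{k+1}/\theta_{s,a}^k)^2$ tends to $1$ on $\mathcal C$, and to a smaller limit at the other non-optimal pairs. Those other pairs thus contribute $o(e_k)$ to $e_k$. It follows that $e_{k+1}/e_k\to1$ and $e_k=o(E_k)$. Define
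\[
U_k=\sum_{(s,a)\in\mathcal C}\frac{w(s)}{R_s}|A^*(s,a)|(\theta_{s,a}^k)^2,
\]
which is positive and tends to zero. On $\mathcal C$,
\[
(1+c_s^kA^k(s,a))^2=1+4\Big(\frac{c_s^k}{c_s}-1\Big)+o(E_k)=1+4\,\frac{w^k(s)-w(s)}{w(s)}+4\,\frac{R_s-R_s^k}{R_s}+o(E_k).
\]
By \eqref{eq:ell}, for large $k$ the difference $R_s-R_s^k=\sum_{j\ge k}R_s^j(c_s^j\sigma_s^j)^2$ is at least a positive constant times $L_s^k$. Hence, for some $\alpha>0$,
\begin{equation}\label{eq:U}
U_{k+1}-U_k\ge4\langle\ell^k,w^k-w\rangle+4\alpha\langle\ell^k,L^k\rangle-o(e_kE_k).
\end{equation}

The first term reflects the movement of probability among optimal actions, and we now compute it. For $f\in\mathbb R^{\calS}$, let $v_f=(I-\gamma P^\pi)^{-1}f$. Let $A_f(s,a)=f(s)+\gamma P_{s,a}v_f-v_f(s)$ be the advantage function of $\pi$ for the reward $f$. By \eqref{eq:ell}, $V^*-V^k=v_{\ell^k}+o(e_k)$. For optimal $a$ this gives
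\[
A^k(s,a)=\ell_s^k-A_{\ell^k}(s,a)+o(e_k).
\]
Take logarithms in \eqref{eq:free} and sum over all iterations from $k$ on. The result is
\[
\pi^k(a|s)=\pi(a|s)\big(1+t_s^k+2c_sA_{L^k}(s,a)\big)+o(E_k),
\]
where $t_s^k$ does not depend on $a$. This also holds for non-optimal $a$, since then $\pi(a|s)=0$ and $\pi^k(a|s)=o(E_k)$. Apply Lemma~\ref{lem:pdl} with the reward $f$, and use $\sum_a\pi(a|s)A_f(s,a)=0$. Uniformly in $f$, we obtain
\[
\langle f,w^k-w\rangle=K(f,L^k)+o(\|f\|E_k),\qquad K(f,g)=2\sum_{s,a}c_sw(s)\pi(a|s)A_f(s,a)A_g(s,a).
\]
The form $K$ is symmetric and positive semidefinite, so $G=K+\alpha\langle\cdot,\cdot\rangle$ is positive definite. Since $\ell^k=L^k-L^{k+1}$, inequality \eqref{eq:U} yields
\[
U_{k+1}-U_k\ge4G(\ell^k,L^k)-o(e_kE_k)\ge2G(L^k,L^k)-2G(L^{k+1},L^{k+1})-o(e_kE_k).
\]
Sum from $k$ on and use $\sum_{j\ge k}e_jE_j\le E_k^2$. For large $k$ we get $-U_k\ge2G(L^k,L^k)-o(E_k^2)>0$, which contradicts $U_k>0$.\qed

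\section{Proofs of technical lemmas}\label{sec:lemmas}
\subsection{Proof of Lemma \ref{lem:regular}}
The quantities $w^\pi$ and $A^\pi$ are rational in $\pi$, without poles on the set of policies. The denominators in \eqref{eq:update} and \eqref{eq:free} are positive for every real $\eta$. By induction, $\pi^k(a|s)$ is a rational function of $\eta$. Its value at $\eta=0$ is $\pi^0(a|s)>0$, so it has finitely many zeros. The union of these zero sets over $k,s,a$ is countable.\qed

\subsection{Proof of Lemma \ref{lem:J}}
Let $m=\langle p,x\rangle$, $N=1+\Var_p(x)$ and $u=1+x-m$. Use primes for the same quantities at $p'=F(p,x)$. Then $\E_p\{(uu')^2\}=NN'$ and $\E_p\{uu'\}=N-(m'-m)$. Therefore
\[
\E_p\{(uu'-N)^2\}=N\big(N'-N+2(m'-m)\big)=2N\big(J(p')-J(p)\big).
\]
If this vanishes, then $uu'=N$ on the support of $p$. Taking expectations gives $m'=m$. Hence $u^2=N$ on the support, and $p'=p$.\qed

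\subsection{Proof of Lemma \ref{lem:jac}}
Use as coordinates the probabilities of all actions other than the $a_s^+$. An action outside the support of the equilibrium has its probability multiplied by a smooth factor, so its row of the Jacobian contains only that factor, on the diagonal. Write $x=x_s(\pi)$. For $s\notin O$ the factor is $(1+x_a-\max x)^2$. For $s\in O$ it is $(2x_a-\max x-\min x)^2/D_s^2$. By nondegeneracy, both lie in $[0,1)$.

The remaining diagonal block is the Jacobian on the invariant family $\{\pi_\beta\}$, where the update is
\[
\frac{\beta_s'}{1-\beta_s'}=\frac{\beta_s}{1-\beta_s}\left(\frac{(1-\beta_s)D_s-1}{1+\beta_sD_s}\right)^2.
\]
At the equilibrium, the numerator and denominator inside the parentheses both equal $D_s/2$. Logarithmic differentiation gives
\[
\frac{d\beta_s'-d\beta_s}{\beta_s(1-\beta_s)}=\frac4{D_s}\big((1-2\beta_s)\,dD_s-2D_s\,d\beta_s\big).
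\]
Substituting $1-2\beta_s=2/D_s$ yields \eqref{eq:jac}.\qed

\subsection{Proof of Lemma \ref{lem:track}}
(i) We first describe the set $Z$ of fixed points of $F(\cdot,x)$. In the notation of the proof of Lemma~\ref{lem:J}, a fixed point has $u=\pm\sqrt N$ on its support. So $Z$ is a finite disjoint union of compact classes of two kinds.
\begin{itemize}
\item On the support, $x$ takes one value $y$. The multiplier of action $a$ is $(1+x_a-y)^2$.
\item On the support, $x$ takes two values $y>y'$, and $m=1+(y+y')/2$. This requires $y-y'>2$, and the mass on the value $y'$ is $\frac12-\frac1{y-y'}$. The multiplier of action $a$ is $(2x_a-y-y')^2/(y-y')^2$.
\end{itemize}
The function $J$ is constant on each class. The only class on which all multipliers are at most one is $M(x)$.

Decrease $\varepsilon$, and take $\delta$ small, so that the following hold whenever $\|x^k-x\|<\delta$. The closed $\varepsilon$-neighborhoods of the classes are disjoint, and no step leads from one of them to another. On each neighborhood other than that of $M(x)$, some fixed action has a multiplier bounded below by a constant greater than one. Since $p^k$ is positive and bounded, it cannot remain in such a neighborhood forever. It thus suffices to show that eventually $\dist(p^k,Z)<\varepsilon$.

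For this we use the standard argument for perturbed systems with a strict Lyapunov function; compare \cite{Benaim}. The gain $\Gamma(p)=J(F(p,x))-J(p)$ is continuous, and positive outside $Z$. Choose $\tau>0$ such that $\Gamma>3\tau$ wherever $\dist(p,Z)\ge\varepsilon$, and such that distinct elements of the finite set $J(Z)$ differ by more than $2\tau$.

Let $t=j\pm\tau$ with $j\in J(Z)$. Since $t\notin J(Z)$, we have $J(F(p,x))>t$ throughout the compact set $\{J\ge t\}$. For small $\delta$, these finitely many sets are therefore invariant under all sufficiently late steps. Also, $\Gamma$ has a positive lower bound on the set where $\dist(J(p),J(Z))\ge\tau$. For small $\delta$, the sequence cannot remain in that set, because $J$ is bounded.

Hence $|J(p^k)-j|<\tau$ infinitely often for some $j\in J(Z)$. By the invariance just shown, this holds for all large $k$. Then $J(p^{k+1})-J(p^k)<2\tau$, which for small $\delta$ gives $\Gamma(p^k)<3\tau$. Thus $\dist(p^k,Z)<\varepsilon$.

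(ii) Merge the actions on which $x$ takes the same value. The merged distributions satisfy
\[
\bar p^{k+1}=F(\bar p^k,\bar x)+O(\|x^k-x\|),
\]
and by (i) they converge to the unique point of $M(\bar x)$. Lemma~\ref{lem:jac}, with $dD=0$, shows that $F(\cdot,\bar x)$ is a local contraction there in a suitable norm. So $\bar p^k$ converges linearly, and $\dist(p^k,M(x))\to0$ linearly. Since $M(x)\subseteq Z$ and $F$ is smooth,
\[
\|p^{k+1}-p^k\|=O\big(\dist(p^k,M(x))+\|x^k-x\|\big),
\]
and the claim follows.\qed

\section{Discussion}\label{sec:disc}
Beyond its stable range, the step size of Hadamard PG acts as the inverse price of a coin toss in a game against an adversary. We identified the limits in all discounted MDPs, determined the linear stability of the nondegenerate ones, and showed that removing the spherical constraint restores linear convergence to the optimum.

The constants in our linear rates are not explicit, and we do not describe the orbits that fail to converge in Theorem~\ref{thm:ends}(b). It also remains open whether $\eta\max_{s,a}|A^*(s,a)|\le1$ guarantees convergence of regular runs of Hadamard NPG in MDPs with cycles. By Theorem~\ref{thm:limit}, the only possible failure under that condition is persistent oscillation of the values.

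\end{document}
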